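# Local Algorithms for Signal Reconstruction without Phase

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many magnitudes of frame coefficients must be read to compute one prescribed product $x_i\overline{x_j}$ of a signal $x$ in $\mathbb R^N$ or $\mathbb C^N$. The algorithm may be adaptive and randomized, but its answer must be correct for every signal. For the best frames with at most $M$ vectors, the worst-case expected number of magnitudes read has order $\log N/\log(M/N)$ whenever $C_0N\le M\le N^2$, where $C_0$ is an absolute constant. The upper bound uses explicit frames built from Cayley graphs, and a nonexplicit variant tolerates noise with a loss polynomial in $N$. The lower bound holds for every frame.

**Keywords:** Frames, phase retrieval, local decoding, polarization, expander graphs, matroids

## 1. INTRODUCTION

In optics, speech processing and quantum state tomography, a signal $x$ is often recorded through the magnitudes of its frame coefficients. Such data determine at most the matrix $Q_x=(x_i\overline{x_j})$. Sometimes only a small part of this matrix is wanted, such as the relative phase of two samples or one coherence of a pure state. It is then natural to ask how much of the record has to be consulted. We call the reading of one magnitude a *probe*.

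Much is known about recovering the whole signal. Generic frames with $2N-1$ real vectors [6] or $4N-4$ complex vectors [8] determine every $Q_x$. With $O(N)$ suitable vectors, recovery takes polynomial time [1, 7]. These methods process the data globally. For example, the polarization method of Alexeev, Bandeira, Fickus and Mixon [1] propagates phases through an expander graph, and obtains the coordinates only after solving a system of at least $N$ equations.

The sparse frames of Balan, Bodmann, Casazza and Edidin [4, Section 4], credited there to M. Strauss, behave differently (see also [5]). They consist of the vectors $e_i$, $e_i+e_j$ and, in the complex case, $e_i+\sqrt{-1}\,e_j$. Every entry of every $Q_x$ follows from four probes, at the price of order $N^2$ frame vectors. Small frames with similarly local formulas are known for restricted signals, such as those with a prescribed nonzero coordinate [17] or with a flatness property [11]. Sublinear algorithms are also known for sparse signals [13]. For arbitrary signals, we know of no earlier frame of subquadratic size that permits a bounded number of probes, and of no earlier lower bound.

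The purpose of this paper is to determine how far the construction in [4] can be improved. Let $q(N,M)$ be the smallest worst-case expected number of probes that a frame with at most $M$ vectors allows, for algorithms that never give a wrong answer. We prove that, up to absolute constant factors,

$$q(N,M)\asymp\frac{\log N}{\log(M/N)}\qquad\text{for } C_0N\le M\le N^2. \tag{1}$$

Thus, for fixed $0<\varepsilon\le 1$ and large $N$, the $N^2$ vectors can be replaced by $N^{1+\varepsilon}$ vectors with $O(1/\varepsilon)$ expected probes. A frame with $O(N)$ vectors allows $O(\log N)$ expected probes. Neither order can be lowered.

The difficulty in both directions is that a signal can be orthogonal to as many as $N-1$ freely chosen frame vectors, and a vanishing coefficient transmits no phase. For the lower bound, we select the vanishing coefficients by minimizing a weighted count of independent sets. The shape of (1) is familiar from cell-probe lower bounds [16], but here it comes entirely from exceptional signals (Remark 3.3).

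For the upper bound, we combine polarization [1, 4] with the graph codes of Tanner and of Sipser and Spielman [18, 19], and with a procedure for routing around zeros. That procedure exploits the commutation of left and right multiplication in a group, an idea used for locally testable codes in [9]. Related routing problems are treated in [2] for random faults and in [3, 10] for Byzantine faults. Our notion of access to the data is modeled on locally decodable codes [12].

Section 2 gives the definitions. Section 3 proves the lower bound, together with a stronger bound for real frames of nearly minimal size. Section 4 develops the routing procedure. Section 5 constructs the frames and completes the proof of (1). Section 6 treats noise, and Section 7 concludes.

## 2. FRAMES AND LOCAL DECODERS

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $N\ge2$. We identify a frame vector $f$ with the linear form $f(x)=\langle x,f\rangle$, and take linear combinations in the space $V$ of linear forms on $\mathbb F^N$. A *frame* is then an indexed family $\mathcal F=\{f_m\}_{m=1}^M$ spanning $V$. The coordinate forms are $e_i(x)=x_i$.

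**DEFINITION 2.1.** *A local decoder for $\mathcal F$ is an algorithm which receives $(i,j)$ and adaptively probes the numbers $|f_m(x)|$. It may make random choices from finite sets. For every $x,i,j$, it must stop with probability one, and every run that stops must return $x_i\overline{x_j}$.*

*Its cost is the supremum over $x,i,j$ of the expected number of probes. The infimum of the costs over frames with at most $M$ vectors is $q(N,M)$.*

The frame is fixed before the signal is chosen. A decoder of cost $q$ recovers any $k$ prescribed coordinates, up to a common unimodular factor, with at most $2kq$ expected probes. One computes their moduli, and then their products with the conjugate of one nonzero coordinate among them.

**DEFINITION 2.2.** *A subfamily $Q\subset\mathcal F$ determines the entry $(i,j)$ at $x$ if $y_i\overline{y_j}=x_i\overline{x_j}$ whenever $|f(y)|=|f(x)|$ for all $f\in Q$. We write $\operatorname{cert}(\mathcal F)$ for the least $L$ such that every entry, at every $x$, is determined by some subfamily of size at most $L$. If there is no such $L$, we put $\operatorname{cert}(\mathcal F)=\infty$.*

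A completed run on $x$ is also a possible run on any $y$ with the same probed magnitudes. Hence every local decoder has cost at least $\operatorname{cert}(\mathcal F)\ge1$.

Two members $\varphi,\psi$ of a frame are *linked* if the frame also contains $\varphi+\psi$ and, in the complex case, $\varphi+\sqrt{-1}\,\psi$ for one ordering of the pair. With all forms evaluated at $x$, polarization gives

$$\begin{aligned}2\operatorname{Re}(\varphi\overline\psi)&=|\varphi+\psi|^2-|\varphi|^2-|\psi|^2,\\ 2\operatorname{Im}(\varphi\overline\psi)&=|\varphi+\sqrt{-1}\,\psi|^2-|\varphi|^2-|\psi|^2.\end{aligned}\tag{2}$$

A *chain* is a sequence $e_i=\varphi_0,\varphi_1,\dots,\varphi_k=e_j$ of frame members, none vanishing at $x$, in which consecutive members are linked or equal. A chain yields the desired entry with $O(k)$ probes, since

$$x_i\overline{x_j}=\prod_{t=0}^{k-1}\varphi_t(x)\overline{\varphi_{t+1}(x)}\Big/\prod_{t=1}^{k-1}|\varphi_t(x)|^2. \tag{3}$$

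We will also use a standard fact about matroids [15, Chapter 4]. A *circuit* of a finite family of vectors is a minimal linearly dependent subfamily. The relation "is the same member as, or lies in a common circuit with" is an equivalence relation. The span of the family is the direct sum of the spans of its classes.

## 3. LOWER BOUNDS FOR ARBITRARY FRAMES

We first show that, after factoring out a subspace of small dimension, no vector has many short representations. The conclusion resembles Kraft's inequality for prefix codes.

**LEMMA 3.1.** *Let $\{v_a\}$ be a finite family in $V$, with weights $w_a>0$. There is a subspace $Z\subset V$ with $2^{\dim Z}\le\prod_a(1+w_a)$ such that every $v\notin Z$ satisfies*

$$\sum_{B\in\mathcal B(v)}\ \prod_{a\in B}\frac{w_a}{2}\le1.$$

*Here $\mathcal B(v)$ consists of the minimal index sets $B$ with $v\in Z+\operatorname{span}\{v_a:a\in B\}$.*

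*Proof.* Write $w(I)=\prod_{a\in I}w_a$ and $V_I=\operatorname{span}\{v_a:a\in I\}$. For a subspace $Z$, put

$$\Phi(Z)=\sum_{I\text{ independent modulo }Z}w(I).$$

The empty set is included, so $1\le\Phi(Z)\le\prod_a(1+w_a)$. Among the finitely many subspaces $V_I$, choose $Z$ to minimize $2^{\dim Z}\Phi(Z)$. Comparison with the zero subspace gives the bound on $\dim Z$.

Each $B\in\mathcal B(v)$ is independent modulo $Z$. Its independent supersets are exactly the sets $B\cup I$ with $I$ independent modulo $Z+V_B$. By the choice of $Z$, their total weight is

$$w(B)\,\Phi(Z+V_B)\ge w(B)\,2^{-|B|}\,\Phi(Z).$$

An independent set contains at most one member of $\mathcal B(v)$, because $v$ has at most one expansion in it modulo $Z$. Summing over $B$ therefore gives at most $\Phi(Z)$, which proves the lemma. $\square$

**THEOREM 3.2.** *Let $N\ge3$. Every frame $\mathcal F$ with $M$ vectors for $\mathbb R^N$ or $\mathbb C^N$ satisfies*

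$$\operatorname{cert}(\mathcal F)\ge\frac{\log\big((N-2)/32\big)}{\log(16M/N)}.$$

*Proof.* We may assume that $L=\operatorname{cert}(\mathcal F)$ is finite. Give each frame vector the weight $N/(8M)$. Append $e_1,\dots,e_N$ as new members, each of weight $1/8$. Then $\prod_a(1+w_a)\le \exp(N/4)\le2^{N/2}$, so Lemma 3.1 gives a subspace $Z$ of dimension at most $N/2$.

Choose $J$ so that $\{e_j\}_{j\in J}$ is a basis of $V/Z$. Then $|J|\ge N/2$. The quotient $V/Z$ is the dual of

$$W=\{x\in\mathbb F^N:f(x)=0\text{ for all }f\in Z\}.$$

Let $x\in W$ be the signal with $x_j=1$ for all $j\in J$. Fix $i\in J$. For each $j\in J\setminus\{i\}$, let $Q_j$ be a subfamily of size at most $L$ which determines $(i,j)$ at $x$.

We claim that, modulo $Z$, the family $Q_j\cup\{e_i,e_j\}$ has a circuit containing both $e_i$ and $e_j$. Otherwise its span splits as $U_1\oplus U_2$, with $e_i\in U_1$, $e_j\in U_2$, and each member of $Q_j$ in one of the summands. There is then a $y\in W$ such that $f(y)=f(x)$ for $f\in U_1$ and $f(y)=-f(x)$ for $f\in U_2$. The signals $x$ and $y$ have the same magnitudes on $Q_j$, but $y_i\overline{y_j}=-1$ and $x_i\overline{x_j}=1$. This contradiction proves the claim.

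Removing $e_i$ from the circuit leaves a set $B_j\in\mathcal B(e_i)$. It consists of the appended member $e_j$ and at most $L$ frame vectors. In particular, the sets $B_j$ are distinct. Since $M\ge N$, Lemma 3.1 gives

$$\Big(\frac N2-1\Big)\cdot\frac1{16}\Big(\frac N{16M}\Big)^L\le1,$$

which is the assertion. $\square$

**REMARK 3.3.** The theorem applies even if the probes are chosen with full knowledge of $x$. It does depend on the requirement that all signals be covered. The $3N-2$ forms $e_1$, $e_j$, $e_1+e_j$, $e_1+\sqrt{-1}\,e_j$, $j\ge2$, give any entry with at most seven probes as long as $x_1\ne0$.

Real frames whose size is close to the minimum $2N-1$ need many more probes.

**THEOREM 3.4.** *Let $N\ge12$ and $r\ge0$. Every frame $\mathcal F$ with $M=2N-1+r$ vectors for $\mathbb R^N$ satisfies $\operatorname{cert}(\mathcal F)>N/(2r+2)$.*

*Proof.* Suppose that $L=\operatorname{cert}(\mathcal F)\le N/(2r+2)$. Since $L\ge1$, we have $M<5N/2$.

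The magnitudes determine every signal up to sign. Hence the complement of any nonspanning subfamily spans [6], and every hyperplane of $V$ misses at least $N$ frame vectors. A proper subspace $Z$ can be enlarged to a hyperplane by adjoining $N-1-\dim Z$ frame vectors. It follows that $Z$ contains at most $\dim Z+r$ frame vectors.

Start with $Z=0$. As long as the frame has a circuit modulo $Z$ of size between $2$ and $L$, adjoin that circuit to $Z$. Each step raises $\dim Z$ by less than $L$. It also raises the difference between the number of frame vectors in $Z$ and $\dim Z$ by at least one. Since $(r+1)L\le N/2$, the preceding paragraph excludes an $(r+1)$-st step. At the end, $\dim Z\le N/2$, and any $L$ or fewer frame vectors outside $Z$ are independent modulo $Z$. Define $J$ and $W$ as in the proof of Theorem 3.2.

Fix distinct $i,j\in J$, and let $Q$ be a subfamily of size at most $L$. Complete the members of $Q$ outside $Z$ to a coordinate system on $W$. The magnitudes on $Q$ are preserved when we change the sign of one coordinate, or double a coordinate that is not in $Q$. Unless the quadratic form $x_ix_j$ is invariant under all these maps, the points of $W$ at which $Q$ determines $(i,j)$ lie in the zero set of a nonzero polynomial.

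Finitely many such zero sets cannot cover $W$. So the form is invariant for some $Q$, which means that

$$x_ix_j=\sum_{f\in Q,\ f\notin Z}\alpha_f\,f(x)^2\qquad(x\in W).$$

The left side has rank two, so exactly two forms $f,f'$ occur. Factoring the right side shows that, modulo $Z$, the forms $e_i,e_j$ are multiples of $f\pm tf'$ for some $t\ne0$. Thus $f$ and $f'$ have support exactly $\{i,j\}$ in the basis indexed by $J$.

Different pairs require different frame vectors. Therefore $M\ge|J|(|J|-1)\ge\frac N2(\frac N2-1)\ge 5N/2$, a contradiction. $\square$

## 4. ROUTING AROUND VANISHING COEFFICIENTS

Let $p$ be a prime, $G=SL_2(\mathbb Z/p\mathbb Z)$ and $n=|G|=p^3-p$. Means $\mathbb E$, inner products, $L^2$ norms and probability densities on $G$ refer to the uniform probability measure.

Let $S_0$ be the multiset consisting of the identity, the matrices $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and their two inverses. We use the following consequence of Selberg's theorem [14, Section 4.4]. There is a constant $0<\lambda_0<1$, independent of $p$, such that averaging over left multiplication by $S_0$ has norm at most $\lambda_0$ on functions of mean zero.

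Fix an integer $r_0\ge2$ with $\lambda_0^{r_0}\le1/64$. For an integer $r\ge r_0$, let $S$ be the multiset of all products of $r$ members of $S_0$. It is symmetric, contains the identity, and has $D=5^r$ members. Put $\lambda=\lambda_0^r$. The self-adjoint Markov operator $P\varphi(g)=D^{-1}\sum_{s\in S}\varphi(sg)$ satisfies

$$\|P\varphi-\mathbb E\varphi\|\le\lambda\|\varphi\|. \tag{4}$$

Let $\ell$ be the least integer with $\lambda^\ell n<1$, so that

$$\ell=O\big(1+r^{-1}\log n\big). \tag{5}$$

By (4), applying $P^\ell$ to the density of a point mass gives a function within $\lambda^\ell n<1$ of $1$ at every point. Hence each element of $G$ is a product of exactly $\ell$ members of $S$. We fix one such word for each element.

The first lemma says that a walk spreads out even if most of its moves are forbidden.

**LEMMA 4.1.** *Let $X_0,\dots,X_\ell$ be random elements of $G$ such that $\Pr(X_{t+1}=g'\mid X_t=g)\le8P(g,g')$. Then the density of $X_\ell$ has norm at most $5$.*

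*Proof.* The densities $\mu_t$ satisfy $0\le\mu_{t+1}\le8P\mu_t$. By (4),

$$\|\mu_{t+1}\|^2\le8\langle\mu_{t+1},P\mu_t\rangle\le8+8\lambda\|\mu_{t+1}\|\,\|\mu_t\|.$$

Thus $\|\mu_{t+1}\|\le\sqrt8+8\lambda\|\mu_t\|$. Since $8\lambda\le\sqrt\lambda\le1/8$ and $\|\mu_0\|\le\sqrt n$, we obtain $\|\mu_\ell\|\le\frac87\sqrt8+\sqrt{\lambda^\ell n}<5$. $\square$

Put $\eta=10^{-4}$. Given sets $F_0,\dots,F_\ell\subset G$, define a recursive procedure $\mathrm{Search}(g,t)$ as follows.

1. If $g\in F_t$, fail.
2. Otherwise, if $t=\ell$, succeed.
3. Otherwise, draw $\gamma\in S$ uniformly and call $\mathrm{Search}(\gamma g,t+1)$. If this fails, try once more with an independent $\gamma$. Succeed if one of these calls succeeds, and fail otherwise.

**LEMMA 4.2.** *Suppose that $|F_t|\le2\eta n$ for all $t$, and let $g$ be uniform on $G$. Then $\mathrm{Search}(g,0)$ fails with probability at most $3\eta$, and the expected total number of calls is at most $2(\ell+1)$.*

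*Proof.* Let $\pi_t(g)$ be the failure probability of $\mathrm{Search}(g,t)$, and put $m_t=\mathbb E\pi_t$. Then $m_\ell\le2\eta$ and $\pi_t\le\mathbf 1_{F_t}+(P\pi_{t+1})^2$. Using (4) and $\|\pi_{t+1}\|^2\le m_{t+1}$, we get

$$m_t\le2\eta+m_{t+1}^2+\lambda^2m_{t+1}.$$

Downward induction gives $m_t\le3\eta$. This proves the first assertion and shows that $\|\pi_t\|\le\sqrt{3\eta}$.

Let $w_t(g)$ be $n$ times the expected number of calls with arguments $(g,t)$. Thus $w_0=1$. A successful call ends the whole search, so at most one call on each level succeeds. Since every call uses fresh randomness, this gives $\mathbb E[w_t(1-\pi_t)]\le1$. Hence

$$\mathbb Ew_t\le1+\sqrt{3\eta}\,\|w_t\|.$$

Moreover, $w_{t+1}=P(a_tw_t)$, where $a_t=\mathbf 1_{G\setminus F_t}(1+P\pi_{t+1})$ takes values in $[0,2]$. By (4),

$$\|w_{t+1}\|\le\mathbb Ew_{t+1}+2\lambda\|w_t\|\le1+\sqrt{3\eta}\,\|w_{t+1}\|+2\lambda\|w_t\|.$$

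Induction gives $\|w_t\|\le2$. The expected number of calls is therefore $\sum_t\mathbb Ew_t\le2(\ell+1)$. $\square$

Call $g,g'\in G$ *adjacent* if $g'=\gamma gs$ for some $\gamma,s\in S$. This relation is symmetric.

**PROPOSITION 4.3.** *Let $F\subset G$ be any set with $|F|\le\eta n$. Let $u,v$ be independent random elements of $G$ whose densities have norm at most $5$. A procedure making $O(\ell)$ tests of membership in $F$ finds, with probability at least $1/2$, a walk of $2\ell$ adjacent steps from $u$ to $v$ that avoids $F$.*

*Proof.* Let $s_1\cdots s_\ell$ be the fixed word for $d=u^{-1}v$. Put $d_t=s_1\cdots s_t$, with $d_0$ the identity, and define

$$F_t=\{g:gd_t\in F\text{ or }gd\in F\}.$$

Then $|F_t|\le2\eta n$, and membership in $F_t$ costs two tests. Run $\mathrm{Search}(u,0)$, and abandon it if it exceeds $2\cdot10^4(\ell+1)$ calls.

A successful search gives $g_0=u$ and $g_{t+1}=\gamma_{t+1}g_t$, with $g_t\notin F_t$ for all $t$. The sequences $(g_td_t)$ and $(g_td)$ avoid $F$. They begin at $u$ and $v$ respectively, and both end at $g_\ell d$. Their consecutive terms are adjacent, because

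$$g_{t+1}d_{t+1}=\gamma_{t+1}(g_td_t)s_{t+1},\qquad g_{t+1}d=\gamma_{t+1}(g_td).$$

Together they form the required walk.

Let $\rho(u,v)$ be the probability of failure or abandonment for given endpoints. If $u,v$ are independent and uniform, then $u$ is uniform conditionally on $d$. Lemma 4.2 and Markov's inequality therefore bound the mean of $\rho$ on $G\times G$ by $3\eta+10^{-4}=1/2500$. As $0\le\rho\le1$, we have $\|\rho\|\le1/50$.

The actual joint density of $(u,v)$ has norm at most $25$. By Cauchy–Schwarz, the procedure fails with probability at most $1/2$. $\square$

## 5. ALGORITHMS USING EXPANDER FRAMES

Our frames have two parts. The first carries the phase of a nonzero coordinate to a well-distributed element of $G$. The second has very few zeros, so that Proposition 4.3 can join two such elements.

**THEOREM 5.1.** *For all integers $N\ge2$ and $r\ge r_0$, there is an explicit frame for $\mathbb R^N$ or $\mathbb C^N$ with at most $10^6\,25^rN$ vectors which has a local decoder of cost $O(1+r^{-1}\log N)$. The implied constant is absolute.*

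*Proof.* Take the least prime $p$ with $n=p^3-p\ge2\cdot10^4N$. Bertrand's postulate gives $n\le18\cdot10^4N$. We use the notation of Section 4.

**Edge forms.** Let $\Gamma$ be the bipartite multigraph on two copies of $G$ in which the edge $(g,s)\in G\times S$ joins the left vertex $g$ to the right vertex $sg$. It is $D$-regular. Crossing a uniformly chosen incident edge, from either side, changes the label in $G$ according to $P$.

Define

$$\mathcal C_0=\Big\{y\in\mathbb F^D:\ \sum_{k=1}^Dk^my_k=0\ \text{ for }0\le m<\lfloor D/4\rfloor\Big\}.$$

By the Vandermonde determinant, a nonzero member of $\mathcal C_0$ has more than $D/4$ nonzero entries.

Order the edges at each vertex. Let $\mathcal C$ be the space of functions on the edges whose restriction to the edges at every vertex lies in $\mathcal C_0$. There are $nD$ unknowns and at most $2n\cdot D/4$ equations, so $\dim\mathcal C\ge nD/2\ge N$.

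Choose an $N$-dimensional subspace $\mathcal C'\subset\mathcal C$, and edges $a_1,\dots,a_N$ such that restriction to these edges is an isomorphism $\mathcal C'\to\mathbb F^N$. Its inverse defines linear forms $c_a$, one for each edge, with

$$(c_a(x))_a\in\mathcal C,\qquad c_{a_i}(x)=x_i.$$

**Vertex forms.** Assign distinct integers $t_g\in\{1,\dots,n\}$ to the elements of $G$, and put $h_g(x)=\sum_{k=1}^Nt_g^{k-1}x_k$. For $x\ne0$, the set

$$F=\{g:h_g(x)=0\}$$

has fewer than $N\le\eta n$ elements.

**The frame.** Take all the forms $c_a$ and $h_g$, and add the vectors needed to link the following pairs:

- $c_a$ and $c_{a'}$, when the distinct edges $a,a'$ share an endpoint;
- $c_a$ and $h_g$, when an endpoint of $a$ has label $g$;
- $h_g$ and $h_{g'}$, when $g,g'$ are distinct and adjacent.

There are at most $nD(D-1)$, $2nD$ and $nD^2$ such pairs, respectively. Each needs at most two vectors. The size of the frame is thus at most

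$$n(4D^2+3D+1)\le5nD^2\le10^6\,25^rN.$$

**The decoder.** Probe $|x_i|$ and $|x_j|$. If $i=j$ or one of them is zero, return their product. Otherwise repeat the following round, with fresh randomness, until it succeeds.

1. Start at the left endpoint of $a_i$. Draw incident edges uniformly until one has $c_a(x)\ne0$, and cross it. Make $\ell$ such crossings, and let $u$ be the label of the final vertex.
2. Independently do the same from $a_j$, obtaining $v$.
3. Apply Proposition 4.3 to $u,v$ and $F$. A membership test is one probe of $|h_g(x)|$.

In steps 1 and 2, the current vertex always meets an edge with nonzero value. This is $a_i$ or $a_j$ at the start, and afterwards it is the edge just crossed. Hence more than $D/4$ of its edges have nonzero values. A crossing therefore takes at most four probes on average, and each edge is selected with probability at most $4/D$.

Lemma 4.1 applies to $u$ and to $v$, so a round succeeds with probability at least $1/2$. The rounds are independent and each has expected cost $O(\ell)$. Their total expected cost is thus $O(\ell)$.

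A successful round gives a chain. It runs from $e_i$ through the edge forms of the first walk, then through vertex forms from $h_u$ to $h_v$, and then backwards through the second walk to $e_j$. It has at most $4\ell+2$ links, so (2) and (3) give $x_i\overline{x_j}$ with $O(\ell)$ further probes. The theorem follows from (5). $\square$

**COROLLARY 5.2.** *There are absolute constants $c,C,C_0>0$ such that, over $\mathbb R$ and over $\mathbb C$,*

$$c\,\frac{\log N}{\log(M/N)}\le q(N,M)\le C\,\frac{\log N}{\log(M/N)}\qquad(C_0N\le M\le N^2).$$

*Proof.* Put $C_0=10^6\,25^{r_0}$. The hypothesis forces $N\ge M/N\ge10^6$, so the lower bound follows from Theorem 3.2.

For the upper bound, take the largest integer $r$ with $10^6\,25^rN\le M$. Then $r\ge r_0$ and $\log(M/N)=O(r)$. Apply Theorem 5.1, noting that $\log N/\log(M/N)\ge1$. $\square$

**REMARK 5.3.** Suppose that the incidences, links and words are tabulated in advance. If arithmetic operations, table lookups and random draws have unit cost, the expected running time of the decoder is also $O(\ell)$.

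Randomness can be removed at the price of a weaker trade-off.

**PROPOSITION 5.4.** *For every $\varepsilon>0$, there are frames for $\mathbb R^N$ and $\mathbb C^N$ with $O_\varepsilon(N^{1+\varepsilon})$ vectors and deterministic local decoders using $O_\varepsilon(\log N)$ probes.*

*Proof.* Fix an integer $m>2^{1/\varepsilon}$ and put $k=\lceil\log_mN\rceil$. Place the coordinates of $x$, padded with zeros, on the grid $\{1,\dots,m\}^k$. Interpolate them by a polynomial of degree less than $m$ in each variable. Take as forms its values on $\{1,\dots,2m-1\}^k$, and link points that differ in one coordinate. This uses at most $k(2m)^{k+1}=O_\varepsilon(N^{1+\varepsilon})$ vectors.

If $x_i,x_j\ne0$, put tokens on the corresponding grid points. For $t=1,\dots,k$, probe the lines in direction $t$ through both tokens. The polynomial is nonzero on each line, so it has at most $m-1$ zeros on each. Hence one of the $2m-1$ choices of the $t$-th coordinate gives nonzero values on both lines. Move both tokens to that coordinate. After $k$ steps they coincide, and we have found a chain with $O(km)$ probes. $\square$

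## 6. RECONSTRUCTION FROM INEXACT MAGNITUDES

The decoder of Theorem 5.1 tests whether coefficients are exactly zero. We now replace these tests by thresholds.

**THEOREM 6.1.** *Let $C_0N\le M\le N^2$. There is a frame for $\mathbb R^N$ or $\mathbb C^N$ with at most $M$ vectors, each of norm at most one, and a randomized algorithm with the following property. Let $x$ be any signal and $\nu\ge0$. Let $b(f)\ge0$ be any data, fixed before the run, with $\big|b(f)-|f(x)|\big|\le\nu$ for every frame vector $f$. Given $i,j,\nu$, the algorithm reads $O(\log N/\log(M/N))$ of the data in expectation, and its output $z$ always satisfies*

$$|z-x_i\overline{x_j}|\le N^{C_1}\,\nu\,(\|x\|+\nu),$$

*where $C_1$ is an absolute constant.*

We need a quantitative substitute for Vandermonde matrices. It is a form of the projective uniformity used in [1], and it follows from a standard net argument.

**LEMMA 6.2.** *For each $0<\varepsilon<1$ there is an $A>0$ with the following property. For all $1\le k\le m$ with $m\ge2$, there is a real $m\times k$ matrix $T$ of rank $k$, with unit rows, such that for every $y\in\mathbb F^k$, fewer than $k+\varepsilon m$ entries of $Ty$ have modulus less than $m^{-A}\|y\|$.*

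*Proof.* Choose the rows independently and uniformly on the unit sphere. The rank is $k$ almost surely. Put $\tau=(13\sqrt m)^{-1/\varepsilon}$ and $s=\lceil k+\varepsilon m\rceil$. We may assume $s\le m$.

For a fixed real unit vector $y$, an entry of $Ty$ has modulus at most $2\tau$ with probability at most $2\tau\sqrt m$. The sphere has a $\tau$-net with at most $(3/\tau)^k$ points. The probability that some net point has $s$ such entries is at most

$$(3/\tau)^k\,2^m\,(2\tau\sqrt m)^s\le(12\sqrt m\,\tau^\varepsilon)^m<1.$$

Outside this event, every real unit vector has fewer than $s$ entries of modulus at most $\tau$. For a complex vector, apply this to its real or imaginary part, whichever has larger norm. Finally, choose $A$ so that $m^{-A}\le\tau/\sqrt2$ for all $m\ge2$. $\square$

*Proof of Theorem 6.1.* Choose $r$ as in Corollary 5.2, and make three changes to the construction in Theorem 5.1. Below, $A$ is an absolute constant that serves for both uses of Lemma 6.2.

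First, let the $h_g$ be the rows of the matrix in Lemma 6.2 with $(m,k,\varepsilon)=(n,N,\eta/2)$. Since $N\le\eta n/2$, all but at most $\eta n$ of them satisfy $|h_g(x)|\ge n^{-A}\|x\|$.

Second, let $\mathcal C_0$ be the range of the matrix with $(m,k,\varepsilon)=(D,\lceil3D/4\rceil,1/16)$. Its codimension is at most $D/4$. Since $D\ge25$, every $y\in\mathcal C_0$ has at least $D/8$ entries of modulus at least $\kappa\|y\|_\infty$, where $\kappa=D^{-A}$.

Third, choose $a_1,\dots,a_N$ to maximize the modulus of the corresponding minor of a basis matrix of $\mathcal C'$. By Cramer's rule, the coefficients of each $c_a$ have modulus at most one.

All frame vectors now have norm at most $2\sqrt N$. Dividing them by $2\sqrt N$ amounts to multiplying $\nu$ by that factor, so it suffices to prove the estimate before rescaling.

For $i=j$, return $b(e_i)^2$. Otherwise put

$$\beta=\min\{b(e_i),b(e_j)\},\qquad\tau_t=(\kappa/2)^t\beta,\qquad\theta=\tfrac12(\kappa/2)^\ell n^{-A}.$$

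We have $D\le N$, so (5) gives $\ell\log D=O(\log N)$. Hence $1/\theta\le N^{O(1)}$.

If $\theta\beta\le100\nu$, return zero. The error is at most $(\beta+\nu)\|x\|\le(1+100/\theta)\nu\|x\|$, as required.

Assume now that $\theta\beta>100\nu$. Run the earlier decoder, but accept an edge $a$ at the $t$-th crossing when $b(c_a)\ge\tau_t$. The preceding edge has modulus at least $\tau_{t-1}-\nu$. Hence at least $D/8$ incident edges satisfy

$$b(c_a)\ge\kappa\tau_{t-1}-2\nu=2\tau_t-2\nu\ge\tau_t.$$

So a crossing takes at most eight probes on average, and Lemma 4.1 still applies.

In step 3, use $F=\{g:b(h_g)<\theta\beta\}$. Since $\|x\|\ge\beta-\nu$, all but at most $\eta n$ vertex forms satisfy $b(h_g)\ge n^{-A}\beta-2\nu\ge\theta\beta$. So Proposition 4.3 applies as well. With $O(\ell)$ expected probes, we obtain a chain of at most $4\ell+2$ links whose true values all have modulus at least $\theta\beta/2>50\nu$.

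Consider a link with values $\xi,\zeta$, where $|\xi|\ge|\zeta|$. Each squared magnitude in (2) has error at most $5\nu|\xi|$. The estimate of $\xi\overline\zeta$ therefore has error at most $11\nu|\xi|$, and relative error at most $22\nu/(\theta\beta)<1$. After normalization to modulus one, it differs from the true phase by at most $44\nu/(\theta\beta)$.

Let $\omega$ be the product of these normalized estimates along the chain, and return $z=b(e_i)b(e_j)\,\omega$. Errors in a product of unimodular numbers at most add, and $|x_i||x_j|\le2\beta\|x\|$. Thus

$$|z-x_i\overline{x_j}|\le\nu(2\|x\|+\nu)+\frac{88(4\ell+2)}{\theta}\,\nu\|x\|,$$

which has the required form. $\square$

## 7. CONCLUSION

The sparse frames of [4] give immediate access to every entry of $Q_x$ by using quadratically many vectors. For error-free randomized algorithms and $C_0N\le M\le N^2$, we have determined the cost of such access up to a constant factor: it is $\log N/\log(M/N)$ expected probes. The same order can be achieved with a polynomial amplification of noise. Real frames of the minimal size $2N-1$ need more than $N/2$ probes once $N\ge12$.

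Our constants are large, and we have not tried to optimize them. We do not know whether logarithmic cost is possible with $(2+\varepsilon)N$ real or $(4+\varepsilon)N$ complex vectors. We have also not determined the trade-off for deterministic decoders, or for decoders that may err with small probability.

## REFERENCES

1. B. Alexeev, A. S. Bandeira, M. Fickus and D. G. Mixon, *Phase retrieval with polarization*, SIAM J. Imaging Sci. **7** (2014), 35–66.
2. O. Angel, I. Benjamini, E. Ofek and U. Wieder, *Routing complexity of faulty networks*, arXiv:math/0407185.
3. M. Bafna and D. Minzer, *Constant degree networks for almost-everywhere reliable transmission*, arXiv:2501.00337.
4. R. Balan, B. G. Bodmann, P. G. Casazza and D. Edidin, *Fast algorithms for signal reconstruction without phase*, Wavelets XII, Proc. SPIE **6701** (2007).
5. R. Balan, B. G. Bodmann, P. G. Casazza and D. Edidin, *Painless reconstruction from magnitudes of frame coefficients*, J. Fourier Anal. Appl. **15** (2009), 488–501.
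6. R. Balan, P. Casazza and D. Edidin, *On signal reconstruction without phase*, Appl. Comput. Harmon. Anal. **20** (2006), 345–356.
7. E. J. Candès and X. Li, *Solving quadratic equations via PhaseLift when there are about as many equations as unknowns*, Found. Comput. Math. **14** (2014), 1017–1026.
8. A. Conca, D. Edidin, M. Hering and C. Vinzant, *An algebraic characterization of injectivity in phase retrieval*, Appl. Comput. Harmon. Anal. **38** (2015), 346–356.
9. I. Dinur, S. Evra, R. Livne, A. Lubotzky and S. Mozes, *Locally testable codes with constant rate, distance, and locality*, Proc. STOC, 2022.
10. C. Dwork, D. Peleg, N. Pippenger and E. Upfal, *Fault tolerance in networks of bounded degree*, SIAM J. Comput. **17** (1988), 975–988.
11. M. Iwen, A. Viswanathan and Y. Wang, *Fast phase retrieval from local correlation measurements*, arXiv:1501.02377.
12. J. Katz and L. Trevisan, *On the efficiency of local decoding procedures for error-correcting codes*, Proc. STOC, 2000.
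13. Y. Li and V. Nakos, *Sublinear-time algorithms for compressive phase retrieval*, arXiv:1709.02917.
14. A. Lubotzky, *Discrete Groups, Expanding Graphs and Invariant Measures*, Birkhäuser, 1994.
15. J. Oxley, *Matroid Theory*, second edition, Oxford University Press, 2011.
16. R. Panigrahy, K. Talwar and U. Wieder, *Lower bounds on near neighbor search via metric expansion*, Proc. FOCS, 2010.
17. V. Pohl, F. Yang and H. Boche, *Phase retrieval from low-rate samples*, arXiv:1311.7045.
18. M. Sipser and D. A. Spielman, *Expander codes*, IEEE Trans. Inform. Theory **42** (1996), 1710–1722.
19. R. M. Tanner, *A recursive approach to low complexity codes*, IEEE Trans. Inform. Theory **27** (1981), 533–547.
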